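# When Does a Supervisor Hesitate Forever? Learning About a Machine with Many Possible Types

Claude

*Autonomous unpublished manuscript*

De Véricourt and Gurkan show that a decision maker (DM) who checks a machine only when she acts may never find out whether it outperforms her. Their machine has two possible types, and they expect similar conclusions with more. We study any prior whose compact support contains the true type, provided that all signals are informative, each type is strictly better or strictly worse than the DM, and better types exceed worse ones in both sensitivity and specificity. Almost surely, the DM comes to trust the machine, comes to distrust it, or hesitates forever. Distrust is possible exactly when the machine is worse. Trust is possible when the probability that a task requires action is above an explicit threshold, and impossible when it is below. Our main result is that hesitation requires a *trap*, which can be read off expected log-likelihoods. For generic finite type sets, a trap is necessary and sufficient for hesitation to be possible under some rule in a class that includes myopic behavior. The two-type conclusions extend to types on a line, with a mild condition on the prior at the threshold. They fail in general: with three types, a myopic DM can hesitate forever about a worse machine.

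*Key words:* machine accuracy, verification bias, human-in-the-loop, misspecified learning, occupation measures

## 1. Introduction

Experts who work with prediction algorithms often have to judge them on the job, and the evidence they collect depends on what they decide. A physician who orders a biopsy finds out whether the algorithm was right. One who sends the patient home may not.

De Véricourt and Gurkan (2022), henceforth VG, model this situation with a machine that is of one better type or one worse type. Their main result (Theorems 3 and 4) compares the probability $p$ that a task requires action with a threshold. If the machine is better, the DM learns this when $p$ exceeds the threshold, and otherwise her belief oscillates. If the machine is worse, she learns this when $p$ is at most the threshold, and otherwise her belief has a random limit in $\{0,1\}$.

A DM can rarely narrow a machine's accuracy down to two values. In their conclusion, VG suggest that richer type sets, including continuous ones, would behave in much the same way, since the types still split into two classes. Their proofs do not cover this case, because the probability that the machine is better no longer summarizes the DM's belief.

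In this paper, we allow any compact set of types in which each pair of a better and a worse type satisfies VG's assumptions, with strict substitution. We also let the DM resolve disagreements with the machine in any way while she is unsure of it.

We first show that VG's thresholds extend to a min–max formula that governs whether lasting trust is possible (Theorem 1). We then turn to the harder question of whether the belief converges at all. It does so almost surely unless there is a trap. A trap is a pattern of past reliance at which a better and a worse type both fit the data best, and at which following the policy suited to either type does not favor that type over the other. Conversely, a strict trap makes hesitation possible under some rule (Theorem 2). For generic finite type sets the two conditions coincide (Corollary 1).

This criterion settles VG's suggestion. Their conclusions hold for every regular prior on a line, which includes their two-type model (Theorem 3). They can fail with three types, both for a better and for a worse machine (Theorem 4). In particular, lasting hesitation no longer reveals that the machine is better.

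Section 2 reviews the literature and Section 3 describes the model. We treat two benchmarks in Section 4 and the main set-up in Section 5. Section 6 draws implications and Section 7 concludes. The appendices contain the proofs.

## 2. Literature Review

Our study belongs to the literature on trust in algorithms. Dietvorst et al. (2015) document an aversion to algorithms that have been seen to err. VG obtain inappropriate overriding without such an aversion, from verification bias (Ransohoff and Feinstein 1978). Their mechanism has since been invoked to explain lasting misperceptions of AI (Qi and Wang 2026). The decision problem, the updating rule and the benchmarks below are VG's. We know of no earlier extension of their classification to general priors.

Our work is also related to misspecified learning, because the DM ignores how her sample is selected. Extending Berk (1966), Esponda et al. (2021) show that beliefs concentrate on the types that best fit the frequency of past actions. Our Lemma 1(b) is a version of their result. They describe this frequency by a differential inclusion that allows any belief over tied types. A tie can then be a rest point even if the actual belief cannot remain there, and our main theorem has to rule out such points.

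Fudenberg et al. (2021) give necessary conditions and sufficient conditions for an action to be a limit. Theorem 1 is in the spirit of their results, and its boundary case uses their comparison of random fluctuations with the decay of the prior. Frick et al. (2023) obtain global convergence by iteratively eliminating dominated types. Our criterion does not rely on dominance, and it allows the limit to be random.

The idea that beliefs cycle when each of two models is undermined by its own action goes back to Nyarko (1991); see also Fudenberg et al. (2017) and Bohren and Hauser (2021). Dai et al. (2026) call this pattern self-defeating. They classify two-model Thompson sampling and give sufficient conditions for ergodicity or transience with finitely many models. Our traps use the same sign pattern. What we add is that, in VG's problem, hesitation requires such a pair among the best fits, even with a continuum of types, together with converses.

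Finally, our convergence proof passes to limits of occupation measures. We borrow this technique from the theories of controlled Markov chains (Borkar 1988) and stochastic persistence (Schreiber et al. 2011).

## 3. Model Description

### 3.1. Single Decision Task

Write $\bar x=1-x$. A task requires action with probability $p\in(0,1)$. The DM and the machine each produce a signal in $\{+,-\}$, independently given the task's state. The DM's signal has sensitivity $\alpha^H\in(0,1)$ and specificity $\beta^H\in(0,1)$. The machine's sensitivity and specificity form its type $\gamma=(\alpha,\beta)$.

The DM has a prior $\mu_0$ with compact support $K\subset(0,1)^2$. The true type $\gamma^\circ=(\alpha^\circ,\beta^\circ)$ belongs to $K$, and all results refer to probabilities under $\gamma^\circ$.

A needless action costs $r\in(0,1)$ and a missed one costs $\bar r$. When the signals conflict, the expected gains from deferring to a negative and to a positive machine signal are, respectively,

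$$v^-(\gamma)=r\bar p\bar\beta^H\beta-\bar rp\alpha^H\bar\alpha,\qquad v^+(\gamma)=\bar rp\bar\alpha^H\alpha-r\bar p\beta^H\bar\beta .$$

We maintain three assumptions.

**Informativeness:** The inequalities $\bar rp\alpha\ge r\bar p\bar\beta$ and $\bar rp\bar\alpha<r\bar p\beta$ hold for $(\alpha^H,\beta^H)$ and for every type in $K$. Two signals that agree should therefore be followed.

**Substitution:** $K$ is the union of nonempty compact sets $K^B$ and $K^W$, with $v^-,v^+>0$ on $K^B$ and $v^-,v^+<0$ on $K^W$. The machine is *better* if $\gamma^\circ\in K^B$ and *worse* otherwise.

**Ordering:** If $(\alpha,\beta)\in K^B$ and $(\alpha',\beta')\in K^W$, then $\alpha>\alpha'$ and $\beta>\beta'$.

With one type in each class, these are VG's assumptions. We take Substitution to be strict, as the interior thresholds in their Lemma 1 require.

### 3.2. Repeated Tasks and Learning

Tasks are independent and identically distributed. Let $\mathcal F_t$ be the history and $\mu_t$ the belief after $t$ tasks, and set

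$$b_t=\mu_t(K^B),\qquad L_t=\log(b_t/\bar b_t).$$

The DM follows signals that agree. A *policy* $d=(d^-,d^+)\in[0,1]^2$ gives her probabilities of deferring to a conflicting negative and positive machine signal. Policy $\mathbf 0=(0,0)$ ignores the machine, and policy $\mathbf 1=(1,1)$ always follows it.

**Supervision rules:** A *rule* chooses each policy $d_t$ as a function of $\mathcal F_{t-1}$. We require only that, for some finite constants $L^H\le L^M$,

$$d_t=\mathbf 0\ \text{ if } L_{t-1}<L^H,\qquad d_t=\mathbf 1\ \text{ if } L_{t-1}>L^M. \tag{1}$$

VG's exploration-free DM uses the *myopic rule*. She defers to a negative signal when $\int v^-d\mu_{t-1}>0$ and to a positive one when $\int v^+d\mu_{t-1}\ge0$. This satisfies (1) by Substitution and compactness.

**Verification bias:** The DM updates only when she acts. She then sees whether the machine produced a true or false positive or negative. The following table gives the likelihood $q_o$ that she uses for each outcome $o$, and its actual probability $w_o$ under policy $d$.

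| $o$ | $q_o(\gamma)$ | $w_o(d)$ |
|---|---|---|
| TP | $\alpha$ | $p\alpha^\circ(\alpha^H+\bar\alpha^Hd^+)$ |
| FP | $\bar\beta$ | $\bar p\bar\beta^\circ(\bar\beta^H+\beta^Hd^+)$ |
| FN | $\bar\alpha$ | $p\bar\alpha^\circ\alpha^H(1-d^-)$ |
| TN | $\beta$ | $\bar p\beta^\circ\bar\beta^H(1-d^-)$ |

Let $g=(\log q_o)_o$, and let the vector $N_t$ count the four outcomes up to period $t$. Then

$$\mu_t(d\gamma)\propto e^{N_t\cdot g(\gamma)}\mu_0(d\gamma). \tag{2}$$

We speak of *trust* if $b_t\to1$, of *distrust* if $b_t\to0$, and of *hesitation* if $\liminf b_t=0$ and $\limsup b_t=1$. Hesitation implies the recurrent oscillation described by VG.

## 4. Benchmarks

Define the fit of a type under $z\in[0,1]^2$, and the advantage of one type over another, by

$$\ell_z(\gamma)=w(z)\cdot g(\gamma),\qquad \Delta_z(\gamma,\gamma')=\ell_z(\gamma)-\ell_z(\gamma').$$

Both are affine in $z$. The advantage of the better class is

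$$G(z)=\max_{K^B}\ell_z-\max_{K^W}\ell_z .$$

For $\gamma=(\alpha,\beta)\in K^B$ and $\gamma'=(\alpha',\beta')\in K^W$, set

$$p(\gamma,\gamma')=\frac{\bar\beta^\circ\log(\bar\beta'/\bar\beta)}{\bar\beta^\circ\log(\bar\beta'/\bar\beta)+\alpha^\circ\log(\alpha/\alpha')},\qquad p^*=\min_{\gamma\in K^B}\max_{\gamma'\in K^W}p(\gamma,\gamma').$$

With two types, $p^*$ is VG's threshold $p^B$ or $p^W$, according to the true type. Their no-interaction and no-overriding benchmarks are the constant policies $\mathbf 0$ and $\mathbf 1$.

**PROPOSITION 1.** *Under a constant policy $d$, $L_t/t\to G(d)$ almost surely. The number $G(\mathbf 0)$ is positive if the machine is better and negative if it is worse. The number $G(\mathbf 1)$ has the sign of $p-p^*$.*

Thus a DM who ignores the machine learns its class. For a DM who always follows it, the verdict depends on how often action is required.

## 5. Main Set-up: Many Machine Types

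### 5.1. Trust and Distrust

Call the prior *regular* if, for each $\gamma\in K$, there is a $\kappa>0$ such that the ball of radius $\rho$ around $\gamma$ has mass at least $\rho^\kappa$ for all small $\rho$. Every finite prior is regular. We need this condition only when $p=p^*$.

**THEOREM 1.** *Under any rule, the following hold.*

*(i) Almost surely, the outcome is trust, distrust or hesitation.*

*(ii) Distrust has positive probability if and only if the machine is worse.*

*(iii) Trust has positive probability if $p>p^*$. It has probability zero if $p<p^*$, or if $p=p^*$ and the prior is regular.*

In particular, a DM with a better machine and $p<p^*$ hesitates almost surely. The other three cases of VG's classification assert that hesitation does not occur, and Theorem 1 leaves this open.

### 5.2. Hesitation

Let $z_t=t^{-1}\sum_{s\le t}d_s$ be the DM's average reliance on the machine. Call $(\gamma,\gamma')$ a *leading pair* at $z$ if $\gamma$ maximizes $\ell_z$ on $K^B$ and $\gamma'$ maximizes it on $K^W$.

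**DEFINITION.** A point $z\in[0,1]^2$ is a *tie* if $G(z)=0$. A tie is a *trap* if some leading pair at $z$ satisfies

$$\Delta_{\mathbf 1}(\gamma,\gamma')\le0\le\Delta_{\mathbf 0}(\gamma,\gamma'). \tag{3}$$

It is a *strict trap* if every leading pair satisfies both inequalities strictly.

Traps depend on the prior only through its support, and they do not depend on the rule. The next theorem is our main result.

**THEOREM 2.** *Let $D\subseteq[0,1]^2$ be a compact convex set that contains $\mathbf 0$ and $\mathbf 1$.*

*(i) Under any rule, almost surely on the event of hesitation, some limit point of $(z_t)$ is a trap. Hence, if $D$ contains no trap, then $b_t$ converges almost surely to $0$ or $1$ under every rule with values in $D$.*

*(ii) If $D$ contains a strict trap, then hesitation has positive probability under some rule with values in $D$ in which $d_t$ depends only on $b_{t-1}$.*

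*(iii) If a connected component of the set of ties in $D$ consists of strict traps, then hesitation has positive probability under every rule with values in $D$.*

The difficulty in (i) is that many types may compete at once, so the belief within each class keeps moving. We show that a DM who spends a positive fraction of her time in $[L^H,L^M]$ generates a stationary belief process on the best-fitting types. Without a trap, this process would leave that range forever with positive probability, which stationarity forbids. Her average reliance must therefore approach the diagonal $z^-=z^+$, where every tie that is not a trap repels the belief.

For finite type sets, the gap between traps and strict traps is negligible.

**COROLLARY 1.** *Fix $p,r,\alpha^H,\beta^H,\gamma^\circ$ and a finite number of types. For Lebesgue-almost every choice of the other types that satisfies our assumptions, and for all positive prior weights:*

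*(a) hesitation has positive probability under some rule if and only if a trap exists;*

*(b) under any given rule that uses only $\mathbf 0$ and $\mathbf 1$, hesitation has positive probability if and only if a trap lies on the diagonal.*

Part (b) covers a DM who follows the machine exactly when $b_t$ exceeds a cutoff.

### 5.3. Learning When the Types Lie on a Line

Suppose that the DM is unsure only about one index of quality.

**THEOREM 3.** *Suppose that $K$ lies on a line in the coordinates $(\alpha,\beta)$, or in the coordinates $(\log(\alpha/\bar\alpha),\log(\beta/\bar\beta))$. Let $\gamma_B$ be the least accurate better type and $\gamma_W$ the most accurate worse type. Then $p^*=p(\gamma_B,\gamma_W)$. If $p=p^*$, assume also that the prior is regular. Under any rule:*

- *when the machine is better, the DM hesitates almost surely if $p\le p^*$, and $b_t\to1$ almost surely otherwise;*
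- *when the machine is worse, $b_t\to0$ almost surely if $p\le p^*$, and otherwise $b_t$ converges almost surely to a nondegenerate Bernoulli variable.*

Any two types lie on a line, so this result contains Theorems 3 and 4 of VG.

### 5.4. Learning When the Types Do Not Lie on a Line

A single additional type can overturn each of VG's three convergence statements. Let $p=r=1/2$ and $(\alpha^H,\beta^H)=(0.9,0.5)$, and consider the types

$$W_1=(0.40,0.90),\quad W_2=(0.58,0.50),\quad B_1=(0.60,0.91),\quad B_2=(0.99,0.91).$$

**THEOREM 4.** *These types satisfy our assumptions, with $B_1,B_2$ better and $W_1,W_2$ worse. For all positive prior weights and every rule, including the myopic rule, the outcomes with positive probability are exactly the following.*

| Case | $K$ | True type | Threshold | Outcomes |
|---|---|---|---|---|
| (a) | $\{W_2,B_1,B_2\}$ | $B_1$ | $p>p^*$ | trust, hesitation |
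| (b) | $\{W_1,W_2,B_1\}$ | $W_1$ | $p<p^*$ | distrust, hesitation |
| (c) | $\{W_1,W_2,B_1,B_2\}$ | $W_1$ | $p>p^*$ | trust, distrust, hesitation |

In case (b), partial reliance hides many of the machine's false negatives, so the DM discards the true type. She is left with $B_1$ and $W_2$. Following the machine produces evidence for $W_2$, while overriding it produces evidence for $B_1$. She can thus waver forever between two descriptions that are both wrong.

## 6. Implications

### 6.1. Adoption or Rejection

VG propose reading the machine's class from the long-run behavior of the belief. One of their inferences holds for all our priors: by Theorem 1, distrust occurs only with a worse machine. The inference from hesitation to a better machine is valid under the assumptions of Theorem 3, but Theorem 4(b) shows that it fails in general. Theorem 4(a) also shows that identical DMs who use the same better machine can reach different outcomes.

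### 6.2. The Cost of Hesitation

Let $e=1$ if the machine is better and $e=0$ if it is worse. Relative to a DM who knows the type, policy $d$ has an expected excess cost per task of

$$\Lambda(d)=|v^-(\gamma^\circ)|\,|d^--e|+|v^+(\gamma^\circ)|\,|d^+-e| .$$

The average of these costs over the first $t$ tasks is $\Lambda(z_t)$.

**PROPOSITION 2.** *Suppose that a tie exists. Under any rule, almost surely on the event of hesitation,*

$$\liminf_{t\to\infty}\Lambda(z_t)\ge\min\{\Lambda(z):G(z)=0\}.$$

*The bound is positive unless the machine is better and $p=p^*$.*

Outside this boundary case, the cost of hesitation therefore grows linearly with the number of tasks.

## 7. Conclusion

With many machine types, the two benchmarks still govern whether trust and distrust are possible. They no longer determine whether the belief converges, because intermediate levels of reliance can favor types that neither benchmark selects. Traps identify where this can cause lasting hesitation.

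Two cases remain open. For the myopic rule in particular, Theorem 2 is silent when traps exist but no component of ties consists of strict traps. We also do not decide whether trust is possible at $p=p^*$ for irregular priors.

## Appendix A: Benchmarks, Trust and Distrust

We use the sum norm $\|\cdot\|$ on $\mathbb R^4$ and the maximum norm $|\cdot|$ on $\mathbb R^2$. Let $C=\max_{o,\gamma\in K}|g_o(\gamma)|$, so that $g_o\in[-C,0]$. For $\Gamma\in\{B,W\}$, let $\mu_t^\Gamma$ be $\mu_t$ conditioned on $K^\Gamma$, and set

$$V^\Gamma(z)=\max_{K^\Gamma}\ell_z,\qquad U^\Gamma(z,\varepsilon)=\{\gamma\in K^\Gamma:\ell_z(\gamma)\ge V^\Gamma(z)-\varepsilon\}.$$

The first two lemmas do not use $\gamma^\circ\in K$. They therefore apply to any prior whose support is a subset of $K$ that meets both classes, with $G$ computed on that support. Lemma 1 does not use (1) either.

**LEMMA 1.**

*(a) There is a $c>0$ such that a TP or TN raises $L_t$, and an FP or FN lowers it, by an amount in $[c,C]$. The probabilities of a TP, of an FP and of no update are bounded away from zero over all policies.*

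*(b) For all $\varepsilon,\eta>0$ there are $\delta>0$ and $t_0$ with the following deterministic property. If $t\ge t_0$, $z\in[0,1]^2$, and the counts in (2) satisfy $\|N_t/t-w(z)\|\le\delta$, then*

$$|L_t/t-G(z)|\le\eta\quad\text{and}\quad\mu_t^\Gamma(U^\Gamma(z,\varepsilon))\ge1-\eta\quad(\Gamma=B,W).$$

*(c) The process $M_t=N_t-t\,w(z_t)$ is a martingale with coordinate increments in $[-1,1]$. Almost surely, $M_t/t\to0$ and $L_t/t-G(z_t)\to0$.*

*Proof of Lemma 1.* (a) Outcome $o$ changes $L_t$ by $\log\int q_o\,d\mu_t^B-\log\int q_o\,d\mu_t^W$. Take for $c$ the minimum of $|g_o(\gamma)-g_o(\gamma')|$ over $o$ and $K^B\times K^W$. Ordering and compactness give $c>0$ and the stated signs. Signals that agree produce a TP, an FP or no update under every policy.

(b) Let $0<\varepsilon'\le\varepsilon/2$. The functions $\ell_z$ are equicontinuous. Hence $U^\Gamma(z,\varepsilon')$ contains a ball of $K^\Gamma$ whose radius does not depend on $z$. By compactness, such balls have prior mass at least some $m>0$. Since $|N_t\cdot g-t\ell_z|\le C\delta t$,

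$$m\,e^{t(V^\Gamma(z)-\varepsilon'-C\delta)}\le\int_{K^\Gamma}e^{N_t\cdot g}d\mu_0\le e^{t(V^\Gamma(z)+C\delta)} .$$

The complement of $U^\Gamma(z,\varepsilon)$ contributes at most $e^{t(V^\Gamma(z)-\varepsilon+C\delta)}$ to the integral. Both claims follow by taking $\varepsilon'$ and $\delta$ small and then $t_0$ large.

(c) Since $w$ is affine, $t\,w(z_t)=\sum_{s\le t}w(d_s)$, which is the compensator of $N_t$. Apply the martingale strong law and (b). Q.E.D.

*Proof of Proposition 1.* The limit follows from Lemma 1(c). Next,

$$\ell_{\mathbf 0}(\gamma)=p\alpha^H(\alpha^\circ\log\alpha+\bar\alpha^\circ\log\bar\alpha)+\bar p\bar\beta^H(\beta^\circ\log\beta+\bar\beta^\circ\log\bar\beta).$$

By Gibbs' inequality, $\gamma^\circ$ is its unique maximizer, which gives the sign of $G(\mathbf 0)$. Finally, $\Delta_{\mathbf 1}(\gamma,\gamma')$ has the sign of $p-p(\gamma,\gamma')$, and $G(\mathbf 1)=\max_\gamma\min_{\gamma'}\Delta_{\mathbf 1}(\gamma,\gamma')$ with all extrema attained. Q.E.D.

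**LEMMA 2.** *Under any rule, trust has positive probability if $G(\mathbf 1)>0$, and distrust has positive probability if $G(\mathbf 0)<0$.*

*Proof of Lemma 2.* Suppose that $G(\mathbf 1)>0$. Under the constant policy $\mathbf 1$, $L_t\to\infty$ almost surely. For some $R$, the outcome sequences along which $L_t\to\infty$ and $\inf_{t\ge0}L_t\ge-R$ thus have positive probability under that policy.

Choose $j$ with $jc-R>L^M$. Under the given rule, the first $j$ outcomes are TPs with positive probability. Updates commute, so this prefix raises the log-odds along any continuation by at least $jc$. The sequences just described therefore keep the log-odds above $L^M$ after the prefix. Until the log-odds first fall to $L^M$ or below, the continuation has the same law as under the constant policy. Hence trust has positive probability.

The second claim follows in the same way with a prefix of FPs. Q.E.D.

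*Proof of Theorem 1.* (i) Fix integers $R,R'>0$. By Lemma 1(a), whenever $|L_t|\le R$, a run of TPs of fixed length takes the log-odds above $R'$, and a run of FPs takes them below $-R'$. Both runs have conditional probability bounded away from zero. By the conditional Borel–Cantelli lemma, infinitely many visits to $[-R,R]$ almost surely imply hesitation. If every such interval is visited finitely often, then $|L_t|\to\infty$, and bounded jumps give trust or distrust.

(ii) and (iii). On trust, $z_t\to\mathbf 1$, so $L_t/t\to G(\mathbf 1)$ and $G(\mathbf 1)\ge0$. Similarly, distrust requires $G(\mathbf 0)\le0$. With Proposition 1 and Lemma 2, this proves everything except the case $p=p^*$.

In that case, let $X_t$ and $Y_t$ count the machine's correct and incorrect positive signals, whether verified or not. Then

$$R_t=X_t-\frac{p\alpha^\circ}{\bar p\bar\beta^\circ}Y_t$$

is a nondegenerate random walk with bounded steps of mean zero. By the law of the iterated logarithm, $R_t\le-\sqrt t$ infinitely often almost surely.

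On trust, $N_t=(X_t,Y_t,0,0)+O(1)$. Let $\gamma'$ maximize $\ell_{\mathbf 1}$ on $K^W$. Since $G(\mathbf 1)=0$, we have $\Delta_{\mathbf 1}(\cdot,\gamma')\le0$ on $K^B$. At the times above, uniformly in $\gamma\in K^B$,

$$N_t\cdot(g(\gamma)-g(\gamma'))=\frac{Y_t\,\Delta_{\mathbf 1}(\gamma,\gamma')}{\bar p\bar\beta^\circ}+R_t\log\frac{\alpha}{\alpha'}+O(1)\le-c\sqrt t+O(1).$$

The function $g$ is Lipschitz on $K$. Integrating over the ball of radius $1/t$ around $\gamma'$ and using regularity gives

$$\int_{K^W}e^{N_t\cdot g}d\mu_0\ge t^{-\kappa}e^{N_t\cdot g(\gamma')-O(1)}.$$

Thus $L_t\le\kappa\log t-c\sqrt t+O(1)$ infinitely often, which contradicts trust. Q.E.D.

## Appendix B: Hesitation

When several types in a class compete, the one-period drift of $L_t$ need not be an average of pairwise drifts. We therefore work with blocks of periods.

**LEMMA 3.** *For every $\varepsilon>0$ there are an integer $k$ and an $\eta>0$ with the following property. Suppose that sets $U^\Gamma\subseteq K^\Gamma$, determined at time $t$, satisfy $\mu_t^\Gamma(U^\Gamma)\ge1-\eta$ for $\Gamma=B,W$. If every policy $d$ that can be used in the next $k$ periods satisfies $\Delta_d\le-\varepsilon$ on $U^B\times U^W$, then*

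$$\mathbb E[L_{t+k}-L_t\mid\mathcal F_t]\le-1.$$

*If all these policies instead satisfy $\Delta_d\ge\varepsilon$ there, the expectation is at least $1$.*

*Proof of Lemma 3.* Choose $k$ with $\log4-\varepsilon k+4C\sqrt k\le-1$, and let $\eta=\min(1/2,e^{-Ck})$. Put $N=N_{t+k}-N_t$. Since $e^{-Ck}\le e^{N\cdot g}\le1$,

$$\int e^{N\cdot g}d\mu_t^B\le2\sup_{U^B}e^{N\cdot g},\qquad\int e^{N\cdot g}d\mu_t^W\ge\tfrac12\inf_{U^W}e^{N\cdot g}.$$

Therefore

$$L_{t+k}-L_t\le\log4+\sup_{U^B\times U^W}N\cdot(g(\gamma)-g(\gamma'))\le\log4-\varepsilon k+C\|M_{t+k}-M_t\|.$$

The last norm has conditional mean at most $4\sqrt k$. Exchanging the classes gives the second claim. Q.E.D.

*Proof of Theorem 2(i).* Let $\Omega_0$ be the event that no limit point of $(z_t)$ is a trap. We show in three steps that hesitation has probability zero on $\Omega_0$.

**Step 1.** We prove that, almost surely on $\Omega_0$, the periods with $L_t\in[L^H,L^M]$ have density zero.

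Let $\mathcal P$ be the compact metrizable space of probability measures on $K$. The map $\mu\mapsto\mu(K^B)$ is continuous because $K^B$ is open and closed in $K$. Hence the set $\mathcal B$ of beliefs with log-odds in $[L^H,L^M]$ is closed.

For continuous $f:\mathcal P\to\mathbb R$, let $Pf(\mu,d)$ be the expected value of $f$ after one task, starting from belief $\mu$ and using policy $d$. It is continuous in $(\mu,d)$ and affine in $d$. By the martingale strong law, almost surely,

$$\frac1t\sum_{s\le t}\big[f(\mu_s)-Pf(\mu_{s-1},d_s)\big]\to0 \tag{4}$$

for a countable dense set of functions $f$, and hence for all continuous $f$.

Fix a path in $\Omega_0$ on which (4) and the limits in Lemma 1(c) hold. Let $\pi$ be any weak limit point of the empirical measures of the pairs $(\mu_{s-1},d_s)$, and let $\pi_1$ be its first marginal. By (4), $\int Pf\,d\pi=\int f\,d\pi_1$. The pairs that satisfy (1) form a closed set, which therefore carries $\pi$.

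Let $d(\mu)$ be the conditional mean of the policy given $\mu$ under $\pi$. We choose a version that satisfies (1) everywhere. Then $d(\cdot)$ is a rule, and it defines a Markov chain on $\mathcal P$. Since $Pf$ is affine in $d$, $\pi_1$ is invariant for this chain. By Poincaré's recurrence theorem, for $\pi_1$-almost every $\mu\in\mathcal B$, the chain started at $\mu$ returns to $\mathcal B$ infinitely often with probability one.

The measure $\pi_1$ is carried by the limit points of the fixed sequence $(\mu_t)$. Let $\mu\in\mathcal B$ be one of them, and pass to a subsequence along which $\mu_t\to\mu$ and $z_t\to z$. Lemma 1(b) shows that $G(z)=0$ and that $\mu$ is carried by the closed set $U^B(z,\varepsilon)\cup U^W(z,\varepsilon)$ for every $\varepsilon>0$. So, with $S^\Gamma=K^\Gamma\cap\operatorname{supp}\mu$, every pair in $S^B\times S^W$ is leading at $z$.

We claim that

$$\max_{S^B}\ell_{\mathbf 1}>\max_{S^W}\ell_{\mathbf 1}\qquad\text{or}\qquad\max_{S^B}\ell_{\mathbf 0}<\max_{S^W}\ell_{\mathbf 0}. \tag{5}$$

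If both inequalities failed, a maximizer $\gamma$ of $\ell_{\mathbf 0}$ on $S^B$ and a maximizer $\gamma'$ of $\ell_{\mathbf 1}$ on $S^W$ would satisfy (3). Then $z$ would be a trap, which $\Omega_0$ excludes.

By (5) and Lemma 2, applied to the prior $\mu$ and the rule $d(\cdot)$, the chain started at $\mu$ leaves $\mathcal B$ forever with positive probability. Hence $\pi_1(\mathcal B)=0$. Since $\mathcal B$ is closed and $\pi$ was arbitrary, the portmanteau theorem completes this step.

**Step 2.** Outside $\mathcal B$, the two coordinates of the policy are equal. By Step 1, every limit point of $(z_t)$ on the fixed path is thus of the form $s\mathbf 1$.

Suppose that such a point is a tie. Then $s>0$, because $G(\mathbf 0)\ne0$, and every leading pair satisfies $s\Delta_{\mathbf 1}+(1-s)\Delta_{\mathbf 0}=0$. If $\Delta_{\mathbf 0}\ge0$ for one of them, then (3) would hold. Hence $\Delta_{\mathbf 0}<0$ for all of them.

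It follows that there is an $\varepsilon\in\{1,1/2,1/3,\dots\}$, depending on the path, such that for all large $t$ with $|L_t|\le\varepsilon t$,

$$\Delta_{\mathbf 0}\le-\varepsilon\quad\text{on }U^B(z_t,\varepsilon)\times U^W(z_t,\varepsilon). \tag{6}$$

Otherwise, we could take violations with $\varepsilon\to0$ and $t\to\infty$. A convergent subsequence would give a limit point of $(z_t)$ that is a tie and has a leading pair with $\Delta_{\mathbf 0}\ge0$.

**Step 3.** Now fix a deterministic $\varepsilon$, and take $k,\eta$ from Lemma 3. Call $t$ *good* if $|L_t|>\varepsilon t$, or if (6) holds and $\mu_t^\Gamma(U^\Gamma(z_t,\varepsilon))\ge1-\eta$ for both classes. Let $E$ be the event that the DM hesitates and every $t\ge n$ is good. By Step 2, Lemma 1 and a countable union over $\varepsilon$ and $n$, it suffices to prove that $\mathbb P(E)=0$.

Let $n'\ge n$ and $R>0$. Let $\tau$ be the first $t\ge n'$ with $L_t\le-R$, and put $t_j=\tau+jk$ and $a=\min(L^H,0)-Ck$. Let $J$ be the first $j\ge0$ such that $L_{t_j}\ge a$ or $t_j$ is not good.

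For $j<J$, the whole block after $t_j$ uses policy $\mathbf 0$. Fix $\theta>0$ with $\theta Ck\le1$ and $\theta(Ck)^2\le1$. If $|L_{t_j}|\le\varepsilon t_j$, then Lemma 3 and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give

$$\mathbb E[e^{\theta L_{t_{j+1}}}\mid\mathcal F_{t_j}]\le e^{\theta L_{t_j}}.$$

Otherwise $L_{t_j}<-\varepsilon t_j$, and $e^{\theta L_{t_{j+1}}}\le e^{\theta(Ck-\varepsilon t_j)}$. Summing over blocks, we obtain for every $j$

$$\mathbb E\big[e^{\theta L_{t_{j\wedge J}}};\tau<\infty\big]\le e^{-\theta R}+\sum_{t\ge n'}e^{\theta(Ck-\varepsilon t)}.$$

On $E$, both $\tau$ and $J$ are finite and $L_{t_J}\ge a$. By Fatou's lemma, the right side bounds $e^{\theta a}\mathbb P(E)$. Letting $R,n'\to\infty$ gives $\mathbb P(E)=0$.

The last assertion of (i) follows from Theorem 1(i), because $z_t\in D$ for a rule with values in $D$. Q.E.D.

For the converses, we first show that the counts can be brought close to any tie.

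**LEMMA 4.** *Let $z^*$ be a tie. Under any rule and for all large $n$, the event $A_n=\{N_n=\lfloor nw(z^*)\rfloor\}$ has positive probability, and $L_n=o(n)$ on it. For $t\ge n$, define*

$$\hat z_t=\frac1t\Big(nz^*+\sum_{s=n+1}^td_s\Big).$$

*Then $|\hat z_t-z_t|\to0$ as $t\to\infty$. For every $\delta>0$, the conditional probability given $A_n$ of the event*

$$\|N_t/t-w(\hat z_t)\|\le\delta\quad\text{for all }t\ge n \tag{7}$$

*tends to one as $n\to\infty$.*

*Proof of Lemma 4.* By Lemma 1(b), the target counts give log-odds $o(n)$. Arrange the required outcomes in the order FP, FN, TN, TP, and fill the remaining periods with no update. This is feasible because $\sum_ow_o(z^*)<1$.

The numbers of FPs and TPs grow linearly in $n$. For large $n$, the FPs bring the log-odds below $L^H$, and the FNs lower them further. The TNs raise them, but only to a level at least $c\lfloor nw_{TP}(z^*)\rfloor$ below the final value $o(n)$. Thus the rule uses $\mathbf 0$ whenever an FN or TN is required, and each step has positive probability.

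Next, $|\hat z_t-z_t|\le n/t$. On $A_n$, we have $\|N_t-tw(\hat z_t)\|\le4+\|M_t-M_n\|$. Azuma's inequality and a union bound over $t\ge n$ give the last claim. Q.E.D.

A strict trap differs from $\mathbf 0$ and $\mathbf 1$, since leading pairs at a tie $z$ satisfy $\Delta_z=0$. By Theorem 1(i), the DM almost surely hesitates on any event on which $z_t$ eventually stays away from both corners. We construct such events with positive probability.

*Proof of Theorem 2(ii).* Let $z^*\in D$ be a strict trap.

**Step 1.** We construct the rule. Choose $\varepsilon>0$ such that $\Delta_{\mathbf 1}\le-3\varepsilon$ and $\Delta_{\mathbf 0}\ge3\varepsilon$ for all leading pairs at $z^*$. For $\rho\in(0,1)$, let $U_\rho^\Gamma$ be the union of the sets $U^\Gamma(z,\rho^2)$ over $|z-z^*|\le3\rho$.

For $\gamma\in U^\Gamma_\rho$, let $z$ be a corresponding point and let $\gamma^*$ be a nearest maximizer of $\ell_{z^*}$ on $K^\Gamma$. By compactness, $|\gamma-\gamma^*|\to0$ uniformly as $\rho\to0$. Hence

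$$0\le\ell_{z^*}(\gamma^*)-\ell_{z^*}(\gamma)\le\rho^2+(w(z^*)-w(z))\cdot(g(\gamma^*)-g(\gamma))=o(\rho).$$

Since $z^*$ is a tie, we can fix $\rho$ so small that both corners are more than $3\rho$ away from $z^*$ and, on $U_\rho^B\times U_\rho^W$,

$$|\Delta_{z^*}|\le\rho\varepsilon,\qquad\Delta_{\mathbf 1}\le-2\varepsilon,\qquad\Delta_{\mathbf 0}\ge2\varepsilon.$$

The policies $d^\uparrow=(1-\rho)z^*+\rho\mathbf 1$ and $d^\downarrow=(1-\rho)z^*$ belong to $D$ and lie within $\rho$ of $z^*$. On the same product set, $\Delta_d\le-\rho\varepsilon$ for $d\in\{d^\uparrow,\mathbf 1\}$, and $\Delta_d\ge\rho\varepsilon$ for $d\in\{d^\downarrow,\mathbf 0\}$.

Take $k,\eta$ from Lemma 3 for $\rho\varepsilon$, and choose $R\ge\max(Ck,4(Ck)^2/\rho)$. The rule is

$$d_{t+1}=\begin{cases}\mathbf 1&\text{if }L_t>R+Ck,\\ d^\uparrow&\text{if }0<L_t\le R+Ck,\\ d^\downarrow&\text{if }-R-Ck\le L_t\le0,\\ \mathbf 0&\text{if }L_t<-R-Ck.\end{cases}$$

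**Step 2.** We show that, with positive probability, the corners are used rarely. Take $\delta$ from Lemma 1(b) for $(\rho^2,\eta)$, and condition on $A_n$ with $n$ large. Put $t_j=n+jk$. Let $J$ be the first $j$ with $|\hat z_{t_j}-z^*|>3\rho$ or $\|N_{t_j}/t_j-w(\hat z_{t_j})\|>\delta$. For $j<J$, we have $\mu_{t_j}^\Gamma(U_\rho^\Gamma)\ge1-\eta$.

Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(u)=\max(-1,\min(1,u/R))$. Then $0\le\varphi(u)\le|u|$ and

$$\varphi(u+h)\le\varphi(u)+\varphi'(u)h+h^2/(2R).$$

If $|L_{t_j}|>Ck$, the log-odds keep their sign during the next block, so Lemma 3 gives a drift of at least $1$ toward zero. Otherwise $|\varphi'(L_{t_j})|\le Ck/R$. In both cases, for $j<J$,

$$\mathbb E[\varphi(L_{t_{j+1}})-\varphi(L_{t_j})\mid\mathcal F_{t_j}]\le-1_{\{|L_{t_j}|>R\}}+\rho/2.$$

Let $H_j$ count the indices $i<j$ with $|L_{t_i}|>R$. Summing gives, for every finite $j\le J$,

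$$H_j\le|L_n|+\rho j/2+Q_j,$$

where $Q$ is a martingale with $Q_0=0$ and increments bounded by $2Ck$.

For large $n$, Lemma 4 gives $|L_n|\le\rho n/(4k)$. By Azuma's inequality and a union bound, $Q_j\le\rho t_j/(4k)$ for all $j$ with conditional probability tending to one. So this bound and (7) hold together with positive probability.

On that event, $kH_j\le\rho t_j$ for all finite $j\le J$. Only the blocks counted by $H_j$ can use a corner. Therefore

$$|\hat z_{t_j}-z^*|\le\rho+kH_j/t_j\le2\rho.$$

This and (7) force $J=\infty$. All limit points of $(z_t)$ then lie within $2\rho$ of $z^*$. Q.E.D.

*Proof of Theorem 2(iii).* Limits of leading pairs are leading pairs. Hence strict traps form a relatively open subset of the compact set of ties in $D$. In a compact metric space, every open neighborhood of a connected component contains an open and closed neighborhood of it. There is thus a nonempty compact set $T$ of strict traps that is relatively open among the ties in $D$.

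Let $\mathcal N=\{z\in D:\operatorname{dist}(z,T)\le2\rho\}$. For small $\rho$, this set contains neither $\mathbf 0$ nor $\mathbf 1$, and no tie outside $T$. We can also ensure that

$$\Delta_{\mathbf 1}(\gamma,\gamma')<0<\Delta_{\mathbf 0}(\gamma,\gamma') \tag{8}$$

whenever $\gamma$ maximizes $\ell_z$ on $K^B$ and $\gamma'$ maximizes $\ell_{z'}$ on $K^W$, with $z,z'\in\mathcal N$ and $|z-z'|\le\rho$. Otherwise, letting $\rho\to0$ would contradict strictness at a point of $T$. Choose $\varepsilon>0$ such that $|G|>2\varepsilon$ at all points of $\mathcal N$ whose distance from $T$ is at least $\rho$.

Apply Lemma 4 at some $z^*\in T$, with $\delta$ small and $n$ large, and work on the intersection of $A_n$ and (7). By Lemma 1(b) and uniform continuity, we may assume that for all $t\ge n$:

- $G(\hat z_t)>\varepsilon$ implies $d_{t+1}=\mathbf 1$, and $G(\hat z_t)<-\varepsilon$ implies $d_{t+1}=\mathbf 0$;
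- $|\hat z_{t+1}-\hat z_t|\le\rho$ and $|G(\hat z_{t+1})-G(\hat z_t)|\le\varepsilon$.

We prove by induction that $\operatorname{dist}(\hat z_t,T)<\rho$ and $|G(\hat z_t)|\le2\varepsilon$. Both hold at $t=n$. If they hold at $t$, then $\hat z_{t+1}\in\mathcal N$, and by the choice of $\varepsilon$ it suffices to show that $|G(\hat z_{t+1})|\le2\varepsilon$. This is immediate if $|G(\hat z_t)|\le\varepsilon$.

If $G(\hat z_t)>\varepsilon$, let $\gamma$ maximize $\ell_{\hat z_{t+1}}$ on $K^B$, and let $\gamma'$ maximize $\ell_{\hat z_t}$ on $K^W$. By (8),

$$0<(t+1)G(\hat z_{t+1})\le(t+1)\Delta_{\hat z_{t+1}}(\gamma,\gamma')=t\Delta_{\hat z_t}(\gamma,\gamma')+\Delta_{\mathbf 1}(\gamma,\gamma')\le tG(\hat z_t).$$

If $G(\hat z_t)<-\varepsilon$, take instead the better maximizer at $\hat z_t$ and the worse maximizer at $\hat z_{t+1}$. The same computation with $\Delta_{\mathbf 0}$ gives $tG(\hat z_t)\le(t+1)G(\hat z_{t+1})<0$.

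This completes the induction. All limit points of $(z_t)$ therefore lie in $\mathcal N$ with positive probability. Q.E.D.

*Proof of Corollary 1.* Informativeness gives $\alpha^H>\bar\beta^H$, so $w(0,0)$, $w(1,0)$ and $w(1,1)$ are linearly independent. As $w$ is affine, the same holds for its values at any three vertices of the square. The constant $1$ and the four functions $g_o$ are linearly independent on $(0,1)^2$. Hence, for $j\le3$ distinct vertices $c_1,\dots,c_j$, the image of $\gamma\mapsto(\ell_{c_i}(\gamma))_{i\le j}$ lies in no affine hyperplane of $\mathbb R^j$.

For any fixed $\gamma_0$, the determinant

$$\det\big[\ell_{c_i}(\gamma_m)-\ell_{c_i}(\gamma_0)\big]_{i,m=1}^j$$

is therefore a nonzero real-analytic function of $\gamma_1,\dots,\gamma_j$, and it vanishes only on a null set. Apply this to every set of $j+1$ types, taking $\gamma_0=\gamma^\circ$ if the true type is among them. Outside a null set, no two types have equal fit at a vertex, no three have equal fit at a point of a side or diagonal, and no four have equal fit anywhere.

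Necessity in (a) and (b) follows from Theorem 2(i). For sufficiency, let $z$ be a trap with a pair $(\gamma,\gamma')$ that satisfies (3). Both inequalities are strict, since no two types have equal fit at a vertex.

If the pair is the only leading pair, then $z$ is a strict trap. Otherwise, exactly one further type has the same fit, and $z$ is interior. The line $\{z':\Delta_{z'}(\gamma,\gamma')=0\}$ meets a side of the square, where the three fits cannot be equal. The third type's advantage is thus a nonconstant affine function along this line. Moving slightly in the direction in which it falls gives a strict trap. Theorem 2(ii) now proves (a).

For (b), let $D$ be the diagonal and let $z\in D$. The leading pair is then unique, and $G=\Delta_{(\cdot)}(\gamma,\gamma')$ near $z$. This function has nonzero slope along $D$, so the strict trap $z$ is an isolated tie in $D$. Theorem 2(iii) applies. Q.E.D.

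## Appendix C: Types on and off a Line

*Proof of Theorem 3.* By Ordering, we can parametrize the line affinely so that both accuracies increase strictly and all worse types precede all better ones. In either coordinate system, each $g_o$ is strictly concave in the parameter. So is each $\ell_z$.

If $\Delta_z(\gamma_B,\gamma_W)\ge0$, strict concavity makes $\gamma_W$ the unique maximizer on $K^W$. If $\Delta_z(\gamma_B,\gamma_W)\le0$, it makes $\gamma_B$ the unique maximizer on $K^B$. Thus $G(z)$ has the sign of $\Delta_z(\gamma_B,\gamma_W)$, and $(\gamma_B,\gamma_W)$ is the only leading pair at any tie.

At $z=\mathbf 1$, this sign identity holds for every $p\in(0,1)$, so $p^*=p(\gamma_B,\gamma_W)$. Moreover, a trap requires $G(\mathbf 1)\le0\le G(\mathbf 0)$, that is, a better machine and $p\le p^*$. In all other cases, Theorem 2(i) excludes hesitation. Theorem 1 gives the remaining claims. Q.E.D.

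*Proof of Theorem 4.* Since $p=r$, Informativeness reduces to $\alpha+\beta>1$, which holds for the DM and for all four types. Ordering holds by inspection. For $W_1,W_2,B_1,B_2$, the vector $4(v^-,v^+)$ equals

$$(-0.09,-0.01),\quad(-0.128,-0.192),\quad(0.095,0.015),\quad(0.446,0.054),$$

which proves Substitution. In the order TP, FP, FN, TN, with logarithms taken coordinatewise,

$$\begin{aligned}g(B_1)-g(W_2)&=\log(30/29,\ 9/50,\ 20/21,\ 91/50),\\ g(B_2)-g(B_1)&=\log(33/20,\ 1,\ 1/40,\ 1),\\ g(B_1)-g(W_1)&=\log(3/2,\ 9/10,\ 2/3,\ 91/90).\end{aligned}$$

Put $x=1-z^-$ and $y=z^+$. In the following table, the first row is exact and every other coefficient is within $10^{-4}$ of its exact value.

| | $\gamma^\circ=W_1$ | $\gamma^\circ=B_1$ |
|---|---|---|
| $2w(z)$ | $(0.36+0.04y,\ 0.05(1+y),\ 0.54x,\ 0.45x)$ | $(0.54+0.06y,\ 0.045(1+y),\ 0.36x,\ 0.455x)$ |
| $2\Delta_z(B_1,W_2)$ | $-0.0735+0.2431x-0.0844y$ | $-0.0589+0.2549x-0.0751y$ |
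| $2\Delta_z(B_2,B_1)$ | $0.1803-1.9920x+0.0200y$ | $0.2704-1.3280x+0.0300y$ |
| $2\Delta_z(B_1,W_1)$ | $0.1407-0.2140x+0.0110y$ | not needed |

Let $T$ be the segment of the square on which $\Delta_z(B_1,W_2)=0$. For $\gamma^\circ=W_1$, its endpoints have $x\in(0.30,0.31)$ at $y=0$ and $x\in(0.64,0.66)$ at $y=1$. For $\gamma^\circ=B_1$, the corresponding intervals are $(0.23,0.24)$ and $(0.52,0.53)$.

At these endpoints, and hence on all of $T$, we have $2\Delta_z(B_2,B_1)<-0.03$. For $\gamma^\circ=W_1$, we also have $2\Delta_z(B_1,W_1)>0.01$. In all three cases, $(B_1,W_2)$ is therefore the only leading pair near $T$, and $T$ is a connected component of the set of ties.

Policies $\mathbf 1$ and $\mathbf 0$ correspond to $(x,y)=(0,1)$ and $(1,0)$. The table gives $\Delta_{\mathbf 1}(B_1,W_2)<0<\Delta_{\mathbf 0}(B_1,W_2)$. So $T$ consists of strict traps, and Theorem 2(iii) shows that hesitation has positive probability under every rule.

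Finally, the table gives $2G(\mathbf 1)>0.16$ in (a), $2G(\mathbf 1)<-0.15$ in (b), and $2G(\mathbf 1)>0.04$ in (c). Proposition 1 and Theorem 1 determine the other outcomes. Q.E.D.

## Appendix D: The Cost of Hesitation

*Proof of Proposition 2.* The function $\Lambda$ is affine on the square. It vanishes only at $e\mathbf 1$ and is largest at the opposite corner. By Proposition 1, $e\mathbf 1$ is a tie only if the machine is better and $p=p^*$. In that case there is nothing to prove. Otherwise the bound is positive, and we fix $\lambda>0$ below it.

The compact convex set $Z=\{z\in[0,1]^2:\Lambda(z)\le\lambda\}$ contains no tie. Hence $G$ has a constant sign on $Z$ and is bounded away from zero there. By Lemma 1(c), for all large $t$ with $z_t\in Z$, $L_t$ has that sign and $d_{t+1}$ is one fixed element of $\{\mathbf 0,\mathbf 1\}$. On hesitation, $z_t$ must therefore lie outside $Z$ infinitely often.

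If this fixed policy is $e\mathbf 1$, then $Z$ is absorbing at large times, so $z_t\notin Z$ eventually. Otherwise, $\Lambda(z_t)$ cannot decrease while $z_t\in Z$ at large times, and each entry into $Z$ occurs by a step of size $O(1/t)$. In both cases $\liminf\Lambda(z_t)\ge\lambda$. Letting $\lambda$ increase to the bound completes the proof. Q.E.D.
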